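# A Short Regret Analysis of Sample-Then-Optimize Batch Neural Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

*Thompson sampling* (TS) with a neural surrogate is a practical way to optimize a black-box function in batches. Dai, Shu, Low and Jaillet proved that their algorithms STO-BNTS and STO-BNTS-Linear have regret $\widetilde{\mathcal O}(e^C\sqrt T(\sqrt{\gamma_T}+1))$ with high probability at infinite width. However, their proof, like the other standard analyses of TS with inflated variance, must study the distribution of the selected input. We give a proof that does not. Regret is nonnegative, so any upper bound on it survives multiplication by a constant larger than one. We multiply the most obvious upper bound by such a constant in the rounds where the sample is high at the optimum. The problematic term then has negative mean, and Markov's inequality removes it. This proves the full theorem without assuming a bounded objective. The same argument gives the finite-width theorem, with $T^2$ in place of $T^3$ in the width-dependent term.

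## 1 Introduction

*Bayesian optimization* (BO) selects queries to an expensive function using a surrogate model, usually a *Gaussian process* (GP). Dai et al. [7] use a *neural network* (NN) as the surrogate, trained so that it is a sample from the GP posterior associated with the *neural tangent kernel* (NTK). Their main theorem bounds the cumulative regret of the resulting batch TS algorithms with high probability.

However, the proof is much longer than the corresponding proof for *upper confidence bound* (UCB) algorithms [8, 19]. Comparing the query with the optimum $\mathbf x^*$ bounds the regret by the sampling errors at these two inputs. The errors at the queries are easy to sum. The errors at $\mathbf x^*$ are not, because $\mathbf x^*$ need not be queried. The standard proofs therefore replace $\mathbf x^*$ by an auxiliary input: either the least uncertain "unsaturated" input [3, 5, 7], or the maximizer of a second sample conditioned to be optimistic [2, 12].

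In this paper we keep $\mathbf x^*$, together with the sign of the error there. Our contributions are the following:

- We prove Theorem 1 of [7] from a union bound, a two-line inequality and two short lemmas, all proved here (Appendix B).
- The proof covers synchronous and asynchronous batches and needs no bound on $|f|$. It also reduces the additive term $e^C\sqrt T$ to a polylogarithmic one.
- We obtain a stronger form of the finite-width result, Theorem 2 of [7], by adding one error term to the same inequality (Appendix C).

## 2 Background

**Neural Networks and Neural Tangent Kernel.** As in [4, 7], consider an $(L+1)$-layer ReLU network of width $m$ with independent standard Gaussian initial parameters. Its *empirical NTK* $\widetilde\Theta(\mathbf x,\mathbf x')$ is the inner product of its parameter gradients at $\mathbf x$ and $\mathbf x'$ at initialization. The NTK $\Theta$ is the limit as $m\to\infty$. For Theorem 1, $\Theta$ may be any bounded positive semidefinite kernel.

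**Problem Setting.** The domain $\mathcal X$ is a finite subset of the unit ball, and $\mathbf x^*$ maximizes $f:\mathcal X\to\mathbb R$. We number the queries $n=1,\dots,T$. Query $\mathbf x_n$ returns $y_n=f(\mathbf x_n)+\zeta_n$, with independent noise $\zeta_n\sim\mathcal N(0,\sigma^2)$. The cumulative regret is
$$R_T=\sum_{n=1}^T r_n,\qquad r_n=f(\mathbf x^*)-f(\mathbf x_n)\ge0 .$$

Query $n$ belongs to iteration $t(n)$ and is chosen using the first $\mathrm{fb}[n]$ observations. For a batch size $B$, we allow both conventions of [7]:

- Synchronous batches: $t(n)=\lceil n/B\rceil$ and $\mathrm{fb}[n]=B(t(n)-1)$.
- Sequential indexing, which includes asynchronous batches: $t(n)=n$, and $\mathrm{fb}[n]$ is deterministic with $\max\{n-B,0\}\le\mathrm{fb}[n]\le n-1$.

In both cases, the queries of one iteration use the same observations.

**Posterior and Information Gain.** Let $\mathbf K_j$ be the Gram matrix of the first $j$ queries and let $\mathbf k_j(\mathbf x)=(\Theta(\mathbf x,\mathbf x_i))_{i\le j}$. If $f\sim\mathcal{GP}(0,\Theta)$, then given the first $j$ adaptively chosen queries and their observations, $f$ is a GP with mean and covariance
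$$\mu_j(\mathbf x)=\mathbf k_j(\mathbf x)^\top(\mathbf K_j+\sigma^2I)^{-1}\mathbf y_{1:j},\qquad \sigma_j^2(\mathbf x,\mathbf x')=\Theta(\mathbf x,\mathbf x')-\mathbf k_j(\mathbf x)^\top(\mathbf K_j+\sigma^2I)^{-1}\mathbf k_j(\mathbf x').$$
We write $\sigma_j^2(\mathbf x)=\sigma_j^2(\mathbf x,\mathbf x)$.

Since $\mathcal X$ is finite, we can factor $\Theta(\mathbf x,\mathbf x')=\phi(\mathbf x)^\top\phi(\mathbf x')$. With $V_j=I+\sigma^{-2}\sum_{i\le j}\phi(\mathbf x_i)\phi(\mathbf x_i)^\top$, the usual Gaussian formulas give
$$\sigma_j^2(\mathbf x)=\phi(\mathbf x)^\top V_j^{-1}\phi(\mathbf x),\qquad \mathbb I(f;\mathbf y_{i+1:j}\mid\mathbf y_{1:i})=\tfrac12\log\frac{\det V_j}{\det V_i}.\tag{1}$$
As usual, information gains are computed with the inputs held fixed, and inputs may repeat. We write $\gamma_T$ for the largest information gain from $T$ observations. Following [7, Appendix C], $C$ is a constant such that
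$$\max_{|A|\le B-1}\mathbb I(f;\mathbf y_A\mid\mathbf y_{1:\mathrm{fb}[n]})\le C\qquad\text{for all }n.$$

## 3 Sample-Then-Optimize Batch Neural Thompson Sampling

For each query, STO-BNTS trains a freshly initialized NN, and STO-BNTS-Linear trains a freshly initialized linear model on the gradient features. The trained model $f_n$ is then maximized. At infinite width, the regret analysis of [7] treats both algorithms as the rule
$$f_n\sim\mathcal{GP}\big(\mu_{\mathrm{fb}[n]}(\cdot),\ \beta_{t(n)}^2\sigma^2_{\mathrm{fb}[n]}(\cdot,\cdot)\big),\qquad \mathbf x_n\in\arg\max_{\mathbf x\in\mathcal X}f_n(\mathbf x),\tag{2}$$
where every draw uses fresh randomness. At finite width, STO-BNTS-Linear follows (2) with the posterior computed from an empirical NTK, drawn anew for each query.

We analyze the same rules. Appendix A recalls how training produces them, including a perturbation of the training targets that is needed but not displayed in [7].

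## 4 Theoretical Results

Throughout, $\widetilde{\mathcal O}$ hides logarithmic factors and treats $\sigma$ and the kernel bound $K_0$ as constants.

### 4.1 Infinite-width NNs

The following bound holds for both algorithms (proof in Appendix B).

**Theorem 1 (Infinite-width NNs).** *Let $f\sim\mathcal{GP}(0,\Theta)$, where $\Theta(\mathbf x,\mathbf x')\le K_0$ on $\mathcal X\times\mathcal X$. Let $\delta\in(0,1)$ and $\beta_t=2\log(\pi^2t^2|\mathcal X|/(3\delta))$. There are absolute constants $\lambda,\kappa$ such that, with probability at least $1-\delta$,*
$$R_T\le\lambda\,\beta_T\big(1+\sqrt{\beta_T}\big)\,e^C\sqrt{2(\sigma^2+K_0)\,T\gamma_T}\;+\;\kappa\,\beta_T\sqrt{K_0}\,\log\frac4\delta .$$
*In particular, $R_T=\widetilde{\mathcal O}\big(e^C\sqrt T(\sqrt{\gamma_T}+1)\big)$.*

The last assertion is Theorem 1 of [7], with the same $\beta_t$ and the same confidence level. That theorem also assumes $|f|\le B'$, which a nondegenerate GP does not satisfy almost surely. We do not need this assumption.

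### 4.2 Finite-width NNs

Here, and only here, we need a result about neural networks. It is the one used in [7].

**Proposition 1 (Theorem 3.1 of [4]).** *There is an absolute constant $c_0$ with the following property. Let $\varepsilon,\delta'\in(0,1)$ and $m\ge c_0L^6\varepsilon^{-4}\log(L/\delta')$. For any fixed $\mathbf x,\mathbf x'$ in the unit ball, $|\widetilde\Theta(\mathbf x,\mathbf x')-\Theta(\mathbf x,\mathbf x')|\le(L+1)\varepsilon$ with probability at least $1-\delta'$.*

It leads to the following bound (proof in Appendix C).

**Theorem 2 (Finite-width NNs).** *Let $f$ and $\delta$ be as in Theorem 1, and let $\beta_t=2\log(2\pi^2t^2|\mathcal X|/(3\delta))$. With probability at least $1-\delta$, STO-BNTS-Linear with width $m$ satisfies*
$$R_T=\widetilde{\mathcal O}\big(e^C\sqrt{T\gamma_T}+1+T^2m^{-1/8}(L+1)^{5/4}\big).$$

This implies Theorem 2 of [7], whose last term has $T^3$.

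### 4.3 Discussion

**The Argument.** Let $s_n$ be the standard deviation of the sample $f_n$, and let $Z_n$ be the standardized value of $f_n(\mathbf x^*)$. On the usual confidence event, with $c=1+\sqrt{\beta_T}$,
$$0\le r_n\le c\,s_n(\mathbf x_n)+(1-Z_n)\,s_n(\mathbf x^*).$$
The coefficient $1-Z_n$ has mean $+1$, so summing this inequality directly fails. But the right side is nonnegative, so we may multiply it by a large constant whenever $Z_n>1$. The first term grows by at most that constant, while the coefficient of $s_n(\mathbf x^*)$ now has negative mean. What remains is $\sum_ns_n(\mathbf x_n)$, the sum that appears in the analysis of UCB.

**Comparison with Earlier Proofs.** Both standard proofs bound the regret through the conditional expectation of $s_n(\mathbf x_n)$.

- The first [3, 5, 7] defines saturated inputs, bounds the probability of selecting one, and compares the query with the least uncertain unsaturated input.
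- The second [2, 12] bounds the probability that a sample is both optimistic and concentrated, and compares $f_n$ with an independent sample conditioned on that event.

Each then applies a martingale inequality to return from conditional expectations to realized values.

Our inequality holds for the realized query, so the distribution of $\mathbf x_n$ never enters. From anti-concentration we retain only the fact that a standard Gaussian can exceed $1$. Concretely, display (5) and Lemma 1 below replace the saturated set and Lemmas 3, 4, 6, 7 and 8 of [7], apart from the standard sum of variances in our Lemma 2.

## 5 Related Works

The method of saturated inputs was developed for linear bandits by Agrawal and Goyal [3] and carried to GPs by Chowdhury and Gopalan [5]. It remains in use in recent analyses [11, 16]. The closest work to ours is that of Abeille and Lazaric [2], who removed saturated inputs by a convexity argument that was later generalized in [12]. A related argument with an independent sample appears in [17]. The principle that optimistic rounds pay for the others comes from these works, and the proof sketch in [2] expresses it by charging each round to an earlier optimistic one. Our contribution is to implement this principle by reweighting a single inequality. Wang et al. [22] use optimism at $\mathbf x^*$ directly to bound the simple regret, for which the other rounds can be discarded.

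Other works avoid the difficulty by changing the algorithm or the guarantee. Kitamura et al. [13] obtain a UCB-style proof by taking the absolute value of the perturbation. Gopalan [9] also exploits the sign of the error at the optimum, and bounds the expected regret of samplers whose mean is refreshed only occasionally. The short Bayesian argument of Russo and Van Roy [18] bounds the expected regret of TS without inflation. Takeno and Iwazaki [20] show that, without inflation, a logarithmic dependence on $1/\delta$ is impossible in general.

Our treatment of batches is not new. Lemma 2 combines the variance sum of [19] with the variance ratio of [8], and its determinant proof follows [1, 6]. Takeno and Iwazaki [21] improve the dependence of batch TS on the batch size, a question we do not pursue.

## 6 Conclusion

The regret bounds of [7] follow from the nonnegativity of regret, a one-dimensional Gaussian estimate and the variance sum familiar from UCB. As in [7], the finite-width result covers only STO-BNTS-Linear. Extending it to STO-BNTS would require control of the nonlinear training dynamics.

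## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Proc. NeurIPS*, 2011.

[2] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *Electronic Journal of Statistics*, 11(2):5165–5197, 2017.

[3] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. In *Proc. ICML*, 2013.

[4] S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. On exact computation with an infinitely wide neural net. In *Proc. NeurIPS*, 2019. arXiv:1904.11955.

[5] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. In *Proc. ICML*, 2017.

[6] V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *Proc. COLT*, 2008.

[7] Z. Dai, Y. Shu, B. K. H. Low, and P. Jaillet. Sample-then-optimize batch neural Thompson sampling. In *Proc. NeurIPS*, 2022. arXiv:2210.06850.

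[8] T. Desautels, A. Krause, and J. W. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *Journal of Machine Learning Research*, 15, 2014.

[9] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[10] B. He, B. Lakshminarayanan, and Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. In *Proc. NeurIPS*, 2020.

[11] P. Jaiswal, D. Pati, A. Bhattacharya, and B. K. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999, 2026.

[12] D. Janz, A. E. Litvak, and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. In *Proc. NeurIPS*, 2024.

[13] T. Kitamura, S. Liu, and C. Szepesvári. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

[14] A. G. de G. Matthews, J. Hron, R. E. Turner, and Z. Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. In *NeurIPS Workshop on Advances in Approximate Bayesian Inference*, 2017.

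[15] I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. In *Proc. NeurIPS*, 2018.

[16] S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati, and B. K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.

[17] D. Russo. Worst-case regret bounds for exploration via randomized value functions. In *Proc. NeurIPS*, 2019.

[18] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.

[19] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*, 2010.

[20] S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

[21] S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

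[22] H. Wang, Y. Zheng, S. Wang, and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

## Appendix A: The Acquisition Functions as GP Samples

This appendix recalls the known calculation behind (2) [10, 14, 15]. The regret proofs use only (2) itself.

Consider the linear model $\beta\phi(\mathbf x)^\top\theta$ with $j$ observations. Draw independent $\theta_0\sim\mathcal N(0,I)$ and $\nu_i\sim\mathcal N(0,\sigma^2)$, and minimize
$$\sum_{i\le j}\big(y_i+\beta\nu_i-\beta\phi(\mathbf x_i)^\top\theta\big)^2+\beta^2\sigma^2\|\theta-\theta_0\|_2^2 .$$
The minimizer satisfies
$$\beta\theta=V_j^{-1}\Big(\beta\theta_0+\sigma^{-2}\sum_{i\le j}\phi(\mathbf x_i)(y_i+\beta\nu_i)\Big).$$
This vector is Gaussian with mean $\sigma^{-2}V_j^{-1}\sum_{i\le j}\phi(\mathbf x_i)y_i$ and covariance $\beta^2V_j^{-1}$. Hence the trained model has law $\mathcal{GP}(\mu_j,\beta^2\sigma_j^2)$ for the kernel $\phi^\top\phi$. He et al. [10] obtain the corresponding law for the infinite-width construction used by STO-BNTS.

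The loss printed in [7] does not show the $\nu_i$. Without them the covariance would be $\beta^2V_j^{-2}$. Both the proofs in [7] and ours concern the posterior sampler (2), and neither applies to that unperturbed variant.

## Appendix B: Proof of Theorem 1

Let $Z$ denote a standard Gaussian variable. For $\lambda\ge1$, define
$$\psi(z)=\begin{cases}1-z,&z\le1,\\ \lambda(1-z),&z>1.\end{cases}$$

**Lemma 1.** *There are absolute constants $\lambda\ge1$ and $\kappa>0$ with the following property. Let $(\mathcal F_n)$ be a filtration and $a>0$ a constant. Suppose $a_n\in[0,a]$ is $\mathcal F_{n-1}$-measurable, and $Z_n$ is $\mathcal F_n$-measurable and standard Gaussian given $\mathcal F_{n-1}$. Then, with probability at least $1-\delta/4$,*
$$\sum_{n=1}^Ta_n\psi(Z_n)\le\kappa a\log(4/\delta).$$

*Proof.* Fix $\lambda$ so large that $\mathbb E\psi(Z)=1-(\lambda-1)\mathbb E(Z-1)^+<0$. The moment generating function $h(u)=\mathbb Ee^{u\psi(Z)}$ is finite everywhere, with $h(0)=1$ and $h'(0)<0$. So $h\le1$ on some interval $[0,1/\kappa]$. Conditioning successively on $\mathcal F_{T-1},\dots,\mathcal F_0$ gives $\mathbb E\exp\big(\sum_na_n\psi(Z_n)/(\kappa a)\big)\le1$. Now apply Markov's inequality. ∎

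The second lemma is the standard sum of variances. It holds for every sequence of queries.

**Lemma 2.** $\ \sum_{n=1}^T\sigma_{\mathrm{fb}[n]}(\mathbf x_n)\le e^C\sqrt{2(\sigma^2+K_0)T\gamma_T}$.

*Proof.* Put $i=\mathrm{fb}[n]$. The eigenvalues of $V_i^{-1/2}V_{n-1}V_i^{-1/2}$ are at least $1$. By (1) and $n-1-i\le B-1$, their product is at most $e^{2C}$. Hence $V_{n-1}\preceq e^{2C}V_i$, and
$$\sigma_i^2(\mathbf x_n)\le e^{2C}\sigma_{n-1}^2(\mathbf x_n)\le e^{2C}(\sigma^2+K_0)\log\frac{\det V_n}{\det V_{n-1}} .$$
The last step applies $z\le(1+z)\log(1+z)$ to $z=\sigma_{n-1}^2(\mathbf x_n)/\sigma^2\le K_0/\sigma^2$, for which $1+z=\det V_n/\det V_{n-1}$. The logarithms sum to $\log\det V_T\le2\gamma_T$, and the Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 1.* Let $\mathcal F_n$ be generated by $f$ and all the randomness of the first $n$ queries, including their noise. Write
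$$s_n=\beta_{t(n)}\sigma_{\mathrm{fb}[n]},\qquad f_n=\mu_{\mathrm{fb}[n]}+s_n\xi_n .$$
By (2), each $\xi_n(\mathbf x)$ is standard Gaussian given $\mathcal F_{n-1}$. (Where $s_n(\mathbf x)=0$, let $\xi_n(\mathbf x)$ be a fresh standard Gaussian, included in $\mathcal F_n$.) Since $\mathbf x^*$ is $\mathcal F_0$-measurable, $Z_n=\xi_n(\mathbf x^*)$ is also standard Gaussian given $\mathcal F_{n-1}$.

The tail bound $\mathbb P(Z>\sqrt{\beta_t})\le\frac12e^{-\beta_t/2}$ sums to $\delta/4$ over all $t\ge1$ and $\mathbf x\in\mathcal X$. Apply it to both tails of the posterior of $f(\mathbf x)$ in each iteration $t$, and to the upper tail of each $\xi_n(\mathbf x)$ with $t=n$. Since $\sqrt{\beta_t}\le\beta_t$, with probability at least $1-3\delta/4$,
$$|f(\mathbf x)-\mu_{\mathrm{fb}[n]}(\mathbf x)|\le s_n(\mathbf x)\quad\text{and}\quad\xi_n(\mathbf x)\le\sqrt{\beta_T}\qquad\text{for all }n\le T,\ \mathbf x\in\mathcal X.\tag{3}$$

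On this event, with $c=1+\sqrt{\beta_T}$,
$$0\le r_n\overset{(a)}{\le}(f_n-f)(\mathbf x_n)+(f-f_n)(\mathbf x^*)\overset{(b)}{\le}c\,s_n(\mathbf x_n)+(1-Z_n)\,s_n(\mathbf x^*).\tag{4}$$
Here (a) is $f_n(\mathbf x_n)\ge f_n(\mathbf x^*)$, and (b) uses (3). The right side of (4) is nonnegative, so it remains an upper bound when multiplied by $\lambda$. Do this whenever $Z_n>1$, and otherwise use $c\le\lambda c$. In both cases,
$$r_n\le\lambda c\,s_n(\mathbf x_n)+s_n(\mathbf x^*)\,\psi(Z_n).\tag{5}$$

Sum (5) over $n$. By Lemma 2 and $\beta_{t(n)}\le\beta_T$, the first terms total at most $\lambda c\beta_Te^C\sqrt{2(\sigma^2+K_0)T\gamma_T}$. For the second terms, apply Lemma 1, without conditioning on (3), to $a_n=s_n(\mathbf x^*)$ and $a=\beta_T\sqrt{K_0}$. They total at most $\kappa\beta_T\sqrt{K_0}\log(4/\delta)$ outside an event of probability $\delta/4$. The total failure probability is at most $\delta$. ∎

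## Appendix C: Proof of Theorem 2

We show that $\mathbf x_n$ nearly maximizes a function of the form used in Appendix B. Put
$$\rho=(L+1)\Big(\frac{c_0L^6\log(4LT|\mathcal X|^2/\delta)}{m}\Big)^{1/4},\qquad Y=(\sqrt{K_0}+\sigma)\sqrt{2\log\frac{8(|\mathcal X|+T)}{\delta}} .$$
Then $\sqrt\rho=\widetilde{\mathcal O}(m^{-1/8}(L+1)^{5/4})$. By a Gaussian union bound over the values of $f$ and the noise variables, all $|f(\mathbf x)|$ and $|y_n|$ are at most $Y$ with probability at least $1-\delta/8$.

If $T^2\rho>1$, this already gives $R_T\le2TY\le2YT^2\sqrt\rho$. So assume $T^2\rho\le1$. By Proposition 1 and a union bound, with probability at least $1-\delta/4$, all $T$ empirical NTKs are within $\rho$ of $\Theta$ on $\mathcal X\times\mathcal X$.

Let $\widetilde\mu_n$ and $\widetilde\sigma_n$ be the posterior mean and standard deviation computed from the empirical NTK of query $n$ and the first $\mathrm{fb}[n]$ observations. The next estimate is the same perturbation calculation as in [7, Appendix D].

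**Lemma 3.** *Let $K_1=K_0+1$ and $D=1+K_1/\sigma^2$. On the two events above, for all $n\le T$ and at every input,*
$$|\widetilde\mu_n-\mu_{\mathrm{fb}[n]}|\le DY\sigma^{-2}T^2\rho,\qquad|\widetilde\sigma_n-\sigma_{\mathrm{fb}[n]}|\le DT\sqrt\rho .$$

*Proof.* Drop the index $\mathrm{fb}[n]$, put $M=(\mathbf K+\sigma^2I)^{-1}$, and mark the empirical quantities with tildes. In Euclidean and operator norms,
$$\|\mathbf k\|,\|\widetilde{\mathbf k}\|\le K_1\sqrt T,\qquad\|\widetilde{\mathbf k}-\mathbf k\|\le\rho\sqrt T,\qquad\|\mathbf y\|\le Y\sqrt T,\qquad\|M\|,\|\widetilde M\|\le\sigma^{-2}.$$
Also $\|\widetilde M-M\|=\|\widetilde M(\mathbf K-\widetilde{\mathbf K})M\|\le T\rho\sigma^{-4}$. Replacing one factor at a time in the posterior formulas gives
$$|\widetilde\mu_n-\mu_{\mathrm{fb}[n]}|\le\frac{YT\rho}{\sigma^2}+\frac{YK_1T^2\rho}{\sigma^4},\qquad|\widetilde\sigma_n^2-\sigma_{\mathrm{fb}[n]}^2|\le\rho+\frac{2K_1T\rho}{\sigma^2}+\frac{K_1^2T^2\rho}{\sigma^4}\le D^2T^2\rho .$$
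Finally, $|u-v|\le\sqrt{|u^2-v^2|}$ for $u,v\ge0$. ∎

*Proof of Theorem 2.* The algorithm maximizes $\widetilde f_n=\widetilde\mu_n+\beta_{t(n)}\widetilde\sigma_n\xi_n$. Each $\xi_n(\mathbf x)$ is standard Gaussian given $\mathcal F_{n-1}$ and the $n$-th empirical NTK, and hence given $\mathcal F_{n-1}$ alone. Using the same $\xi_n$, define $f_n=\mu_{\mathrm{fb}[n]}+s_n\xi_n$.

The present $\beta_t$ is that of Theorem 1 with $\delta/2$ in place of $\delta$. Therefore (3) and the conclusion of Lemma 1, with this replacement, hold together with probability at least $1-\delta/2$. The lower bounds $\xi_n(\mathbf x)\ge-\sqrt{\beta_T}$ all hold with probability at least $1-\delta/8$. Including the two earlier events, the total failure probability is at most $\delta/2+\delta/8+\delta/8+\delta/4=\delta$.

When all these events hold, Lemma 3 and $T^2\rho\le T\sqrt\rho$ give
$$\max_{\mathbf x\in\mathcal X}|\widetilde f_n(\mathbf x)-f_n(\mathbf x)|\le\eta:=D\big(Y\sigma^{-2}+\beta_T^{3/2}\big)T\sqrt\rho .$$
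Thus $f_n(\mathbf x_n)\ge f_n(\mathbf x^*)-2\eta$. So (4) holds with $2\eta$ added to its upper bounds, and (5) holds with $2\lambda\eta$ added. Summing as before gives the bound of Theorem 1 at confidence parameter $\delta/2$, plus
$$2\lambda T\eta=\widetilde{\mathcal O}\big(T^2m^{-1/8}(L+1)^{5/4}\big).\qquad∎$$
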